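# Three Particles Can Be Worse Than Two: Self-Propulsion in SVGD EM and Coin EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVGD EM and Coin EM are particle methods for marginal maximum likelihood estimation whose published guarantees concern the population limit. We show that a finite cloud of particles with the RBF kernel can drag the parameter arbitrarily far from the optimum, even in jointly log-concave models. For every $N\ge3$ and unit bandwidth, we construct a one-dimensional model in which $N$-particle SVGD EM diverges from almost every initial state, for every learning rate in $(0,1]$. In a strongly log-concave variant, it converges to a parameter whose log-likelihood gap is at least $c_N\kappa$, where $\kappa$ is the condition number. With one or two particles, every fixed point has gap at most $1+\frac12\log\kappa$ in one dimension. In a suitable model of the same family, non-adaptive Coin EM started at the exact solution converges, with high probability, to a parameter with an arbitrarily large gap. Finally, for large $N$ and latent dimension $O(\log^3N)$, SVGD EM with the median heuristic, a small learning rate and a suitable i.i.d. initialization can be made to follow a prescribed vector field on a large ball. This gives a gap of order at least $\kappa/\log N$.

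## 1 INTRODUCTION

A latent variable model specifies a joint density $p_\theta(z,x)$ for latent variables $z\in\mathbb R^{d_z}$ and data $x$, indexed by $\theta\in\mathbb R^{d_\theta}$. Marginal maximum likelihood estimation seeks a maximizer $\theta_*$ of $p_\theta(x)=\int p_\theta(z,x)\,\mathrm dz$. We measure the error of a parameter by its *gap*
$$\Gamma(\theta)=\log p_{\theta_*}(x)-\log p_\theta(x).$$

Neal and Hinton (1998) recast this problem as minimization of the free energy $\mathcal F(\theta,\mu)=\mathrm{KL}(\mu\,\|\,p_\theta(\cdot|x))-\log p_\theta(x)$. Kuntz et al. (2023) used this formulation to derive particle gradient descent (PGD), in which $\mu$ is represented by Langevin particles. Sharrock, Dodd and Nemeth (2024) moved the particles by Stein variational gradient descent (SVGD; Liu and Wang, 2016) instead. They obtained SVGD EM and its learning-rate-free counterpart, Coin EM.

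Sharrock et al. proved a descent lemma for SVGD EM and a conditional rate for an idealized Coin EM. Both results assume infinitely many particles, and finite-particle guarantees were left to future work. Since $\Gamma\le\mathcal F-\min\mathcal F$, the descent lemma bounds $\Gamma(\theta_t)$ for all time. We ask how much of this control survives with $N$ particles.

There is an obstruction that does not arise when sampling from a fixed target. At an equilibrium of SVGD, a *kernel-weighted* average of the particles' scores vanishes. The parameter update uses an *unweighted* average. The difference acts as a force on the parameter. When the parameter moves, the posterior moves with it and the particles follow, so the force can persist forever. We call this *self-propulsion*.

**Our contributions.** All our results concern the RBF kernel, and the models we construct depend on $N$.

- For every $N\ge3$ and unit bandwidth, we give a strictly jointly log-concave model with $d_\theta=d_z=1$ in which SVGD EM sends $\theta_t$ to infinity at linear speed. This holds for every learning rate in $(0,1]$ and almost every initial state (Theorem 1).
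- For jointly strongly log-concave models with condition number $\kappa$, we find a threshold at three particles. If $N\le2$, every fixed point has gap at most $1+\frac{d_z}2\log\kappa$. If $N\ge3$, the limiting gap can be linear in $\kappa$ (Proposition 1 and Theorem 1).
- For every $N\ge3$ and unit bandwidth, non-adaptive Coin EM can converge with high probability to a parameter with an arbitrarily large gap, although it starts at $\theta_*$ with exact posterior samples (Theorem 2).
- For large $N$ and $d_z=O(\log^3N)$, we steer SVGD EM along a prescribed vector field on a large ball. This uses a constructed i.i.d. initialization and small learning rates, and it covers the median heuristic. It yields a gap of order at least $\kappa/\log N$ (Theorem 3 and Corollary 1).

## 2 MAXIMUM LIKELIHOOD TRAINING WITH FINITELY MANY PARTICLES

**Notation.** Let $V(\theta,z)=-\log p_\theta(z,x)$, which we specify up to an additive constant. If $mI\preceq\nabla^2V\preceq MI$ with $m>0$, the condition number $\kappa$ is the smallest such ratio $M/m$. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. Inequalities between vectors are coordinatewise.

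A *state* is $X=(X^0,\dots,X^N)=(\theta,z^1,\dots,z^N)$. Given a bandwidth $h>0$, we set
$$K_{ij}=e^{-|z^i-z^j|^2/h},\qquad f^i=\nabla_zV(\theta,z^i),\qquad r^i=\frac2h\sum_jK_{ij}(z^i-z^j).$$
The *median heuristic* resets $h$ at each iteration to the squared median pairwise distance divided by $\log N$.

### 2.1 The Algorithms and Their Fixed Points

Both algorithms are driven by the vector field
$$b^0(X)=-\frac1N\sum_j\nabla_\theta V(\theta,z^j),\qquad b^i(X)=\frac1N(r-Kf)^i\quad(1\le i\le N).$$
SVGD EM (Sharrock et al., 2024, Algorithm 1) is the iteration
$$\theta_{t+1}=\theta_t+\gamma b^0(\theta_t,z_t),\qquad z^i_{t+1}=z^i_t+\gamma b^i(\theta_{t+1},z_t).\tag{1}$$
Coin EM (their Algorithm 2) assigns one gambler to each $i\in\{0,\dots,N\}$. When $d_\theta=d_z=1$, it reads
$$X^i_{t+1}=X^i_0+\frac{S^i_tW^i_t}{t+1},\qquad S^i_t=\sum_{s=1}^tb^i(X_s),\qquad W^i_t=1+\sum_{s=1}^tb^i(X_s)(X^i_s-X^i_0).\tag{2}$$

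We call a zero of $b$ a *fixed point*. Since $\sum_ir^i=0$, every fixed point satisfies
$$\sum_j\deg_jf^j=0,\qquad \deg_j=\sum_iK_{ij}.\tag{3}$$
For $N\le2$ the degrees are equal, so the net force $\frac1N\sum_jf^j$ vanishes. For $N\ge3$ it need not. The following upper bounds are the benchmark for our examples.

**Proposition 1.** *Suppose that $(M/\kappa)I\preceq\nabla^2V\preceq MI$. For any $h>0$, every fixed point satisfies*
$$\Gamma(\theta)\le\frac{d_z}2\log\kappa+\begin{cases}1,&N\le2,\\ N(1+Mh)\,\kappa,&N\ge3.\end{cases}$$

The proof is in App. A.1.

### 2.2 Self-Propulsion of SVGD EM

Take $d_\theta=d_z=1$ and $h=1$, and consider
$$V(\theta,z)=U(z-\theta)+g(\theta),\qquad \min g=g(0)=0.\tag{4}$$
This is a missing-data problem with two independent measurements of a location $\theta$, only one of which is observed. We have $\theta_*=0$ and $\Gamma=g$. With one or two particles, every fixed point satisfies $g'(\theta)=0$ by (3).

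**Lemma 1.** *Let $N\ge3$. For all sufficiently small $\varepsilon>0$, there are a real-analytic $U$ with $\varepsilon\le U''\le3N^2\varepsilon$, and points $y^1<\dots<y^N$, such that $Kf=r$ at the state $Y=(0,y^1,\dots,y^N)$. Moreover, for some $c_N>0$, the net force satisfies*
$$P:=\frac1N\sum_iU'(y^i)\sim\frac{c_N\,\varepsilon^2}{\sqrt{\log(1/\varepsilon)}}\qquad(\varepsilon\to0).$$

This configuration determines the global dynamics. In effect, SVGD EM maximizes $\log p_\theta(x)+P\theta$.

**Theorem 1.** *Let $N\ge3$ and $h=1$. Let $\varepsilon$ be sufficiently small in terms of $N$, and take $U$ and $P$ from Lemma 1. For every $\gamma\in(0,1]$, the iteration (1) in the model (4) has the following properties.*

*(a) If $g(\theta)=\frac P2\log\cosh\theta$, then for Lebesgue-almost every initial state,*
$$\liminf_{t\to\infty}\frac{\theta_t}t\ge\frac{\gamma\varepsilon P}{4N}>0.$$

*(b) If $g(\theta)=\frac\lambda2\theta^2$ with $0<\lambda\le\varepsilon$, then for Lebesgue-almost every initial state,*
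$$\theta_t\to\frac P\lambda,\qquad\Gamma(\theta_t)\to\frac{P^2}{2\lambda}.$$

We prove Lemma 1 in App. A.2 and Theorem 1 in App. A.3.

**Remark 1.** Both models satisfy Assumptions 1–4 of Sharrock et al. (2024). The kernel and its derivatives are bounded, the Hessian is bounded, the posteriors are strongly log-concave, and $V$ is strictly convex. The interval $(0,1]$ contains every learning rate that their descent lemma allows for this kernel. Thus these assumptions give no time-uniform bound on $\Gamma(\theta_t)$ for any finite $N\ge3$.

**Remark 2.** Fix $\varepsilon$ in (b). Then $M\le1$ and $\kappa$ is of order $1/\lambda$, so the limiting gap is at least a constant, depending on $N$, times $\kappa$. The linear dependence in Proposition 1 is therefore sharp. The limit lies $P/\sqrt\lambda$ standard errors from $\theta_*$.

### 2.3 Self-Propulsion of Coin EM

The next result starts Coin EM from the exact minimizer of the free energy, where the population algorithm would never move.

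**Theorem 2.** *Let $N\ge3$ and $h=1$, and consider the model of Theorem 1(b) with $\lambda=P\varepsilon^{9/4}$. Run (2) from $\theta_0=\theta_*$, with $z_0^1,\dots,z_0^N$ drawn independently from $p_{\theta_*}(\cdot|x)$. With probability tending to one as $\varepsilon\to0$, all outcomes $b^i(X_t)$ lie in $[-\frac12,\frac12]$ and*
$$\lim_{t\to\infty}\theta_t=\frac P\lambda,\qquad\lim_{t\to\infty}\Gamma(\theta_t)=\frac{P^2}{2\lambda}\sim\frac{c_N\,\varepsilon^{-1/4}}{2\sqrt{\log(1/\varepsilon)}}.$$

The proof is in App. A.4. The limiting gap tends to infinity as $\varepsilon\to0$. The averaged iterates have the same limit, and the outcomes obey the normalization that the betting strategy requires.

### 2.4 Many Particles and the Median Heuristic

The constants above deteriorate with $N$, and the bandwidth is fixed. In a latent dimension that is only polylogarithmic in $N$, the force need not decay with $N$, and its direction can be chosen separately at each parameter value.

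**Theorem 3.** *Let $p\ge1$ and $\delta\in(0,1)$. There are constants $a=a(p)>0$ and $C=C(p,\delta)$ with the following property. Let $N,R\ge C$, and let $G:\mathbb R^p\to\mathbb R^p$ be smooth, with $G$ and its first two derivatives bounded by $1$. Then there are a smooth model with $d_\theta=p$ and $d_z\le C\log^3N$, and a probability density $\mu_0$, such that:*

*(i) We have $(CR^2)^{-1}I\preceq\nabla^2V\preceq(C\log N)I$, and $\Gamma(\theta)=\frac\lambda2|\theta|^2$ with $R^{-2}\le\lambda\le CR^{-2}$.*

*(ii) Run (1) from $\theta_0=\theta_*=0$ with i.i.d. particles from $\mu_0$. Use any $\gamma\in(0,1/(C\log N)]$, and either $h=1$ or the median heuristic. With probability at least $1-1/N$,*
$$\Big|\theta_t-\theta_s-\frac{a\gamma}N\sum_{u=s}^{t-1}G(\theta_u/R)\Big|\le\delta\Big(1+\frac{a\gamma}N(t-s)\Big)\tag{5}$$
*for all $s\le t$ such that $\max_{u<t}|\theta_u|\le R^2/C$.*

Thus $\theta_t/R$ is an approximate Euler scheme for $\dot\vartheta=G(\vartheta)$. The field $G$ need not be a gradient and is unrelated to the marginal likelihood, which is an isotropic Gaussian.

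**Corollary 1.** *There is an absolute constant $c>0$ with the following property. For all $N\ge1/c$ and $\kappa\ge c^{-1}\log N$, there are a model with $d_\theta=1$, $d_z\le c^{-1}\log^3N$ and condition number at most $\kappa$, and a density $\mu_0$, such that*
$$\liminf_{t\to\infty}\Gamma(\theta_t)\ge\frac{c\,\kappa}{\log N}$$
*with probability at least $1-1/N$. Here SVGD EM starts at $\theta_*$ with i.i.d. particles from $\mu_0$, and uses any $\gamma\in(0,c/\log N]$ and either $h=1$ or the median heuristic.*

The proofs are in Apps. A.5 and A.6. In particular, for some absolute $c'>0$, no $N$ between $1/c$ and $\exp(c'\min\{\kappa,d^{1/3}\})$ guarantees a limiting gap below one, uniformly over initial densities and models of condition number at most $\kappa$ and latent dimension at most $d$.

## 3 RELATED WORK

**Comparison with Sharrock et al. (2024) and finite-particle SVGD.** Our examples do not contradict the population results of Sharrock et al. They limit what a finite-particle extension can assert. For a fixed target, Shi and Mackey (2023), Banerjee et al. (2025) and Liu et al. (2027) prove finite-particle rates in kernel Stein discrepancy. Balasubramanian et al. (2026) prove propagation of chaos uniformly in the averaging horizon. Bounds on stationarity of this kind are compatible with our examples, because the drift is slow. The error in the likelihood arises because the drift accumulates. Rozzio et al. (2026) add momentum to SVGD EM and study it empirically. We know of no earlier divergence result or likelihood lower bound for SVGD EM or Coin EM.

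**Langevin particle methods.** Akyildiz et al. (2023) and Caprio et al. (2024) prove time-uniform finite-particle bounds for Langevin methods in jointly strongly log-concave models. In the long-time, small-step limit, the parameter error in the former is of order $(d_\theta/(mN))^{1/2}$. In Theorem 1(b) it is of order $1/m$. PGD cannot propel itself in the model (4), because the drift of $\theta+\frac1N\sum_jz^j$ is exactly $-g'(\theta)$.

**Fixed points of SVGD.** Liu and Wang (2018) show that fixed points satisfy Stein's identity for the kernel features centred at the particles, and (3) is a case of this. The vector $-K^{-1}r$ is the unregularized Stein gradient estimator of Li and Turner (2018). The best-known finite-particle defect of SVGD is variance collapse in high dimensions (Zhuo et al., 2018; Ba et al., 2022). Self-propulsion is a different effect. It occurs in one dimension, in a model where a fully collapsed cloud returns the exact answer.

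**Techniques.** Motion caused by nonreciprocal forces is familiar in physics (e.g., Ivlev et al., 2015). Our comparison argument follows the theory of cooperative systems (Smith, 1995). Lu et al. (2019) also use the average potential to control SVGD particles. For coin betting, we use a version of the wealth bound of Orabona and Pál (2016), and we rewrite the update as an anchored iteration in the sense of Halpern (1967).

## 4 DISCUSSION

**Summary.** With three or more particles, the two updates of SVGD EM can weight the particles differently. The resulting force can make the parameter diverge, can move Coin EM far from an exact initialization, and can be steered along a prescribed vector field. Joint log-concavity prevents none of these effects.

**Limitations and Future Work.** Our models are worst-case constructions, and we make no claim about the size of the effect in applications. Theorem 3 uses a tailored initial density. Theorem 2 concerns the update (2), and not the adaptive variant used in the experiments of Sharrock et al. However, the proof of Theorem 1 applies to constant trajectories. So in (a) there is no fixed point with distinct particles, and in (b) every such fixed point has $\theta=P/\lambda$. This constrains any optimizer that converges to a zero of $b$.

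Identity (3) suggests weighting particle $j$ by $\deg_j$ in the parameter update. The weighted average of the full gradient $\nabla V$ then vanishes at every fixed point. This forces $\theta=\theta_*$ in the models of Theorem 1, and in every model with a positive definite quadratic $V$, for every $N$. We have not studied the convergence of this variant or its bias in other models.

## A PROOFS OF THEORETICAL RESULTS

### A.1 Proof of Proposition 1

We first record an inequality that holds at every state when $\nabla_zV(\theta,\cdot)$ is $M$-Lipschitz. Since $K_{ij}|z^i-z^j|^2\le h$ and $\langle f^i,f^j\rangle\ge-\frac14|f^i-f^j|^2$, we have
$$\langle f,r\rangle=\frac2h\sum_{i<j}K_{ij}\langle f^i-f^j,z^i-z^j\rangle\le N^2M,\qquad\langle f,Kf\rangle\ge|f|^2-N^2M^2h.$$
Hence
$$\langle f,r-Kf\rangle\le N^2M(1+Mh)-|f|^2.\tag{6}$$

Let $m=M/\kappa$, let $(\hat\theta,\hat z)$ minimize $V$, and put $\mathcal V=\frac1N\sum_jV(\theta,z^j)-\min V$. For every $\theta$, the quantity $p_\theta(x)\exp(\min_zV(\theta,z))$ lies between $(2\pi/M)^{d_z/2}$ and $(2\pi/m)^{d_z/2}$. Therefore $\Gamma(\theta)\le\mathcal V+\frac{d_z}2\log\kappa$.

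At a fixed point, strong convexity and $b^0=0$ give
$$\mathcal V\le\frac1N\sum_j\Big(\langle f^j,z^j-\hat z\rangle-\frac m2|z^j-\hat z|^2\Big)\le\frac{|f|^2}{2mN}.\tag{7}$$
Together with (6) and $Kf=r$, this proves the bound for $N\ge3$.

If $N=1$, or if $N=2$ and $z^1=z^2$, then $f=0$ and $\mathcal V=0$. In the remaining case, put $s=|z^1-z^2|^2/h$. Solving $Kf=r$ gives
$$f^1=-f^2=\frac{2(z^1-z^2)}{h(e^s-1)}.$$
The first inequality in (7) now yields $\mathcal V\le\frac12\langle f^1,z^1-z^2\rangle=s/(e^s-1)\le1$. ∎

### A.2 Proof of Lemma 1

In Apps. A.2–A.4, $N\ge3$ is fixed, $\varepsilon$ is small, and the constants $c$, $C$ and those in $O(\cdot)$ depend only on $N$. We write
$$\ell=\sqrt{\log(1/\varepsilon)},\qquad\varphi(u)=e^{-u^2},\qquad\psi(u)=-\varphi'(u)=2ue^{-u^2}.$$
Thus $r^i=\sum_j\psi(z^i-z^j)$. We will use $|\psi|\le1$ and $\psi'\ge-4e^{-3/2}>-0.9$.

Let $w_0=0$, and let $w_i=N^2-i^2$ for $1\le i\le N$. Put $y^1=0$, and define the spacings $\Delta_i=y^{i+1}-y^i>0$ by $\varphi(\Delta_i)=\varepsilon w_i$ for $1\le i<N$. Then
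$$\Delta_i=\ell-\frac{\log w_i}{2\ell}+O(\ell^{-3}).$$
Set $\Delta_0=\Delta_N=\ell$. Entries of $K$ between non-neighbours are $O(\varepsilon^4)$, so
$$r^i=2\varepsilon(\Delta_{i-1}w_{i-1}-\Delta_iw_i)+O(\varepsilon^3),\qquad\deg_i=1+\varepsilon(w_{i-1}+w_i)+O(\varepsilon^4).$$

Define $f=K^{-1}r=r+O(\varepsilon^2\ell)$. Since $\sum_i\deg_if^i=\sum_ir^i=0$,
$$\begin{aligned}\sum_if^i&=-2\varepsilon^2\sum_{i=1}^N(w_{i-1}+w_i)(\Delta_{i-1}w_{i-1}-\Delta_iw_i)+O(\varepsilon^3\ell)\\&=2\varepsilon^2\sum_{i=2}^{N-1}w_{i-1}w_i(\Delta_i-\Delta_{i-1})+O(\varepsilon^3\ell)\;\sim\;\frac{\varepsilon^2}\ell\sum_{i=2}^{N-1}w_{i-1}w_i\log\frac{w_{i-1}}{w_i}.\end{aligned}$$
In the second equality, the terms $\Delta_iw_i^2$ telescope. The last sum is nonempty because $N\ge3$, and its terms are positive.

It remains to find $U$ with $U'(y^i)=f^i$. We have
$$\frac{f^{i+1}-f^i}{\Delta_i}=2\varepsilon(2w_i-w_{i-1}-w_{i+1})+o(\varepsilon).$$
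The bracket equals $N^2+2$ for $i=1$ and $2$ otherwise. So the piecewise linear interpolant of the points $(y^i,f^i)$, extended linearly at both ends, has slopes in $[3\varepsilon,(3N^2-1)\varepsilon]$.

Convolve this interpolant with a narrow Gaussian. Then restore the values $f^i$ by adding $\sum_j\alpha_j\varphi(\cdot-y^j)$, which is possible because $K$ is invertible. As the Gaussian narrows, $\alpha\to0$. We obtain a real-analytic $U'$ with the required values and with $\varepsilon\le U''\le3N^2\varepsilon$. We normalize $\min U=0$. ∎

### A.3 Proof of Theorem 1

We show that the forces become small, that the particles then separate, and that separated particles obey a comparison principle. Throughout, $M=3N^2\varepsilon$ and $0\le g''\le\varepsilon$. Also $b^0=\bar f-g'(\theta)$, where $\bar f=\frac1N\sum_jf^j$. Let $f_t$ and $\tilde f_t$ denote the forces at $(\theta_t,z_t)$ and $(\theta_{t+1},z_t)$.

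**Lemma 2.** *For every initial state, $\limsup_t(|f_t|+|\tilde f_t|)\le C\sqrt\varepsilon$.*

*Proof.* Let $\mathcal U=\frac1N\sum_jU(z^j-\theta)$. The bounds on $U''$ give $2\varepsilon N\mathcal U\le|f|^2\le2MN\mathcal U$.

In the particle step, $|b^i|\le1+|\tilde f_t|$. By (6), this step changes $\mathcal U$ by at most
$$\frac\gamma{N^2}\langle\tilde f_t,r-K\tilde f_t\rangle+\frac{M\gamma^2}2(1+|\tilde f_t|)^2\le\gamma\Big(3M-\frac{|\tilde f_t|^2}{2N^2}\Big).$$
The parameter step is a gradient step on the $1$-smooth function $\theta\mapsto\mathcal U+g$. It therefore lowers $\mathcal U+g$ by at least $\frac\gamma2(b^0)^2$. It changes $\mathcal U$ alone by at most
$$-\gamma(b^0+g')b^0+\frac{M\gamma^2}2(b^0)^2\le-\frac\gamma4(b^0)^2+\frac\gamma2(g')^2.$$
Now use $|f_t-\tilde f_t|\le\sqrt NM|b^0|$ and $|g'|\le|f_t|+|b^0|$. Over a full iteration,
$$(\mathcal U+g)_{t+1}\le(\mathcal U+g)_t+\gamma\big(C\varepsilon-c|f_t|^2-c\,g'(\theta_t)^2\big),\tag{8}$$
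$$\mathcal U_{t+1}\le\mathcal U_t+\gamma\big(C\varepsilon+g'(\theta_t)^2-c\,\varepsilon\,\mathcal U_t\big).\tag{9}$$

In case (a), $(g')^2\le\varepsilon$. In case (b), $(g')^2=2\lambda g$ and $|f|^2\ge2\lambda\mathcal U$, so (8) gives $\limsup_t(\mathcal U+g)_t\le C\varepsilon/\lambda$. In both cases, $\limsup_tg'(\theta_t)^2\le C\varepsilon$. Then (9) gives $\limsup_t\mathcal U_t\le C$. This bounds $f_t$, and hence $b^0$ and $\tilde f_t$, as claimed. ∎

**Lemma 3.** *There is $F_0\in(0,\frac1{20}]$, depending only on $N$, with the following property. Suppose that the particles are distinct at time $t_0$ and that $|\tilde f_t|\le F_0$ for all $t\ge t_0$. Then their order is preserved after $t_0$, and eventually all spacings exceed $1$.*

*Proof.* The particle step applies the map $y\mapsto y+\gamma v(y)$, where
$$v(y)=\frac1N\sum_j\big[\psi(y-z^j)-\varphi(y-z^j)\tilde f^j\big].$$
Since $v'\ge-0.95$, the order is preserved, and each spacing is multiplied by at least $1-0.95\gamma\ge20^{-\gamma}$. Label the particles in increasing order.

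Let $E=\frac1N\sum_{i<j}\varphi(z^i-z^j)$. Then $\nabla E=-r/N$ and $\nabla^2E\preceq I$. The step has the form $z\mapsto z-\gamma(\nabla E+e)$ with $|e|^2\le NF_0^2$, so
$$E_{t+1}\le E_t-\frac\gamma2\big(|\nabla E_t|^2-NF_0^2\big).\tag{10}$$

Choose $D\ge20$ such that $|\psi'|\le1/(2N)$ on $[D-1,\infty)$ and $N\varphi(D)<\varphi(1)/(2N)$. Choose $\sigma>0$ with $N^{3/2}\sigma<\min_{[1/10,D]}\psi$. Call a time *calm* if $|\nabla E_t|\le\sigma$. By (10), the times that are not calm have upper density at most $NF_0^2/\sigma^2$.

For $i<j$, cancellation of the internal terms gives
$$\psi(z^j-z^i)\le\sum_{l>i}r^l\le N^{3/2}|\nabla E|.$$
At a calm time, every pairwise distance is therefore below $1/10$ or above $D$.

Suppose that at a calm time some spacing is below $1/10$, and let $y$ lie in it. Each particle is either within $1/5$ of $y$, where $\psi'\ge1$, or farther than $D-1$ from $y$. At least two are of the first kind. Thus $Nv'(y)\ge2-\frac12-NF_0\ge1$ for small $F_0$. Spacings above $D$ remain above $1$. So the smallest spacing grows by a factor of at least $1+\gamma/N\ge(1+1/N)^\gamma$.

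If every calm time had a spacing below $1/10$, then for small $F_0$ these gains would outweigh the losses at the other times. The smallest spacing would tend to infinity, which is a contradiction. Hence at some time all spacings exceed $D$, and then $E<\varphi(1)/N$.

The inequality $E<\varphi(1)/N$ forces all spacings to exceed $1$, and it persists for small $F_0$. At a time that is not calm, $E$ decreases by (10). At a calm time, all spacings exceed $D$, so $E_{t+1}\le N\varphi(D)+NF_0^2<\varphi(1)/N$. ∎

Let $\Omega$ be the set of states with $z^{i+1}-z^i\ge1$ and $|f^j|\le\frac1{20}$ for all $i,j$. It is convex because $U'$ is increasing. Let $e_0=(1,0,\dots,0)$.

**Lemma 4.** *If $X,X'\in\Omega$ and $X\ge X'$, then*
$$b^i(X)\ge b^i(X')-(X^i-X'^i)\qquad(0\le i\le N).\tag{11}$$
*Moreover, let $s\in(0,1]$, $\nu=\varepsilon s/N$ and $Z_\pm=Y\pm se_0$. Then $Z_\pm+a\mathbf 1\in\Omega$ for all $a\in\mathbb R$, and*
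$$b(Z_++a\mathbf 1)\ge\nu\mathbf 1\ \text{ if }g'(a)\le P-2s,\qquad b(Z_-+a\mathbf 1)\le-\nu\mathbf 1\ \text{ if }g'(a)\ge P+2s.\tag{12}$$

*Proof.* For distinct $i,j\ge1$ and $u=z^i-z^j$, we have on $\Omega$
$$N\partial_jb^i=\varphi(u)\big(4u^2-2-2uf^j-U''(z^j-\theta)\big)\ge0.$$
For $i\ge1$, we also have $\partial_0b^i\ge\varepsilon/N$ and $\partial_ib^0\ge\varepsilon/N$. The diagonal derivatives satisfy $\partial_0b^0\ge-M-\varepsilon\ge-1$ and $\partial_ib^i\ge-0.9-\frac1{20}-M\ge-1$. Integrating from $X'$ to $X$ gives (11).

The states $Y+s'e_0+a\mathbf 1$ with $|s'|\le1$ have spacings $\Delta_i$ and forces $O(\varepsilon\ell)$, so they lie in $\Omega$. By Lemma 1, $b(Y+a\mathbf 1)=(P-g'(a))e_0$. Integrating the bounds on $\partial_0b$ gives (12). ∎

*Proof of Theorem 1.* The update (1) is a real-analytic map of $\mathbb R^{N+1}$. The parameter step is a diffeomorphism. The Jacobian of the particle step is invertible at equally spaced particles with large spacing, because the interaction terms then vanish in the limit and $1-\gamma U''/N\ge\frac12$. So the Jacobian determinant of (1) vanishes only on a null set, and preimages of null sets are null. Hence, for almost every initial state, no two particles ever coincide.

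Consider any trajectory with this property. By Lemmas 2 and 3, after relabelling, both $X_t$ and $(\theta_{t+1},z_t)$ lie in $\Omega$ for all large $t$.

At such a time, suppose that $X_t\ge X':=Z_++a\mathbf 1$, where $g'(a)\le P-2s$. This holds for all sufficiently negative $a$ if $s\le P/4$. By (11), (12) and $\gamma\le1$, we get $\theta_{t+1}\ge X'^0+\gamma\nu$. In particular, $(\theta_{t+1},z_t)\ge X'$, and the same argument applies to each particle. Therefore
$$X_{t+1}\ge Z_++(a+\gamma\nu)\mathbf 1.$$

In case (a), take $s=P/4$. The condition on $a$ always holds, so $\liminf_t\theta_t/t\ge\gamma\nu$.

In case (b), iteration gives $\liminf_t\theta_t\ge(P-2s)/\lambda$. The symmetric argument with $Z_-$ gives $\limsup_t\theta_t\le(P+2s)/\lambda$. Let $s\to0$. ∎

### A.4 Proof of Theorem 2

Each gambler acts as a gradient method with its own learning rate. We bound these rates, and then find a subset of $\Omega$ that is invariant for any choice of small rates.

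**Lemma 5.** *Consider one gambler in (2), with positions $x_s$ and outcomes $c_s$. Let $t\ge1$ and $R\ge1$. Suppose that $|c_s|\le\frac12$ and $|x_s-x_0|\le R$ for $s\le t$. Then*
$$x_{t+1}=\frac1{t+1}x_0+\frac t{t+1}(x_t+\eta_tc_t),\tag{13}$$
*where*
$$0\le\eta_t\le\min\Big\{1+2R\max_{s\le t}|c_s|,\ CR\sqrt{\log(2tR)/t}\Big\}.$$
*Moreover, $|S_t|\le C\sqrt{t\log(2tR)}$.*

*Proof.* We have $W_s=W_{s-1}(1+\beta_s)>0$, where
$$\beta_s=\frac{c_sS_{s-1}}s=\frac{S_s^2-S_{s-1}^2-c_s^2}{2s}.$$
Expanding $S_tW_t$ gives (13) with
$$t\eta_t=W_t+S_{t-1}(x_t-x_0).$$
Both terms are nonnegative. The first upper bound on $\eta_t$ follows from the definitions of $W_t$ and $S_{t-1}$.

The other bounds are trivial for $t=1$, so let $n=t-1\ge1$. Use $\log(1+\beta_s)\ge\beta_s-\beta_s^2$ and sum by parts. Since $\beta_{s+1}^2\le S_s^2/(2s(s+1))$, we get
$$\log W_n\ge\frac{S_n^2}{2n}-\frac{1+\log n}8.$$
Also $|S_s|W_s\le(s+1)R$ for $s\le n$. So either $|S_n|<1$ or $W_n\le tR$. In both cases, $|S_n|$ and $|S_t|$ are at most $C\sqrt{t\log(2tR)}$.

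Let $\tau\le n$ be the last time with $W_\tau\le R\sqrt{\tau+1}$, which exists because $W_0=1$. For $\tau<s\le n$, we have $S_s^2\le s+1$. If $\tau<n$, then $\log(1+\beta_s)\le\beta_s$ and summation by parts give
$$\log\frac{W_n}{W_\tau}\le\frac{S_n^2}{2n}+\sum_{s=\tau+1}^{n-1}\frac{S_s^2}{2s(s+1)}\le\frac32+\frac12\log\frac n{\tau+1}.$$
In all cases, $W_t\le2W_n\le10R\sqrt t$. The second bound on $\eta_t$ follows. ∎

Set
$$\theta^\dagger=P/\lambda=\varepsilon^{-9/4},\qquad\rho=\varepsilon^{-1/2}\ell,\qquad F=\varepsilon^{1/2}\ell^2,\qquad\bar\eta=\varepsilon^{-1/3}.$$
Define $1<\delta_1<\dots<\delta_N$ by $\psi(\delta_n)=(N+1-n)F$, so that $\delta_n\sim\ell/\sqrt2$. Let $D_n=\delta_1+\dots+\delta_n$ and $D_0=0$. Write $u=X-Y$ and $\operatorname{osc}u=\max_iu^i-\min_iu^i$, with $0\le i\le N$. Let $\mathcal C$ be the set of states satisfying
$$z^j-z^i\ge D_{j-i}\ \ (i<j),\qquad\operatorname{osc}u\le\rho,\qquad\|u-\theta^\dagger\mathbf 1\|_\infty\le2\theta^\dagger.$$

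This set is convex and compact, and it contains $Y$. On $\mathcal C$ we have $|f^j|=O(\varepsilon\rho)=o(F)$, and all spacings are at least $\delta_1$. It follows that $\mathcal C\subset\Omega$, that $b=O(F)$, and that all first derivatives of $b$ are $O(F\ell)$. Note that $\bar\eta F\ell\to0$.

**Lemma 6.** *Let $X\in\mathcal C$, and let $X'^i=X^i+\eta^ib^i(X)$ with arbitrary $\eta^i\in[0,\bar\eta]$. Then $X'\in\mathcal C$, and $u'=X'-Y$ satisfies $\|u'\|_\infty\le\|u\|_\infty+2\bar\eta P$.*

*Proof.* On $\mathcal C$, for $i\ge1$,
$$Nb^i=\psi(z^i-z^{i-1})-\psi(z^{i+1}-z^i)+o(F),$$
where a term is omitted if the neighbour does not exist. Fix $i<j$, put $n=j-i$, and let $s=z^j-z^i-D_n\ge0$ be the slack. The other constraints give
$$z^{i+1}-z^i\le\delta_n+s,\qquad z^i-z^{i-1}\ge\delta_{n+1}-s.$$
On $[\delta_1,\infty)$, the function $\psi$ is positive, decreasing and $O(F\ell)$-Lipschitz. Hence
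$$Nb^i\le\psi(\delta_{n+1})-\psi(\delta_n)+o(F)+CF\ell s\le CF\ell s.$$
By symmetry, $Nb^j\ge-CF\ell s$. The new slack is thus at least $s(1-2C\bar\eta F\ell)\ge0$.

For the other constraints, note that $b+\lambda\theta e_0$ is invariant under translation by $\mathbf 1$ and equals $Pe_0$ at $Y$. Averaging its Jacobian along the segment from $Y$ to $X$ gives
$$b^i(X)=\sum_{j\ne i}J_{ij}(u^j-u^i)+1_{\{i=0\}}\lambda(\theta^\dagger-u^0),$$
where $0\le J_{ij}=O(F\ell)$ and $J_{0j}\ge\varepsilon/N$. So each $u'^i$ with $i\ge1$ is a convex combination of $u^0,\dots,u^N$. Also, $u'^0$ is a convex combination of these numbers and $\theta^\dagger$. This preserves the third constraint.

Alternatively, $u'^0$ is a convex combination of $u^0,\dots,u^N$ with all weights at least $\eta^0\varepsilon/N$, plus a term of size at most $2\eta^0P$. This proves the bound on $\|u'\|_\infty$. If $\operatorname{osc}u\ge2NP/\varepsilon$, it also shows that $u'^0\in[\min u,\max u]$, so the oscillation does not increase. Otherwise, $\operatorname{osc}u'\le2NP/\varepsilon+2\bar\eta P\le\rho$. ∎

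*Proof of Theorem 2.*

**Initialization.** The posterior at $\theta_*=0$ is proportional to $e^{-U}$. Its mode is $O(\ell)$, its density is $O(\sqrt\varepsilon)$, and its second moment about the mode is at most $1/\varepsilon$. With probability tending to one, the ordered particles therefore have spacings at least $\ell$, and $\|u_0\|_\infty\le\rho/2$. We work on this event, on which $X_1=X_0\in\mathcal C$.

**The iterates stay in $\mathcal C$.** Suppose that $X_s\in\mathcal C$ and $\|u_s\|_\infty\le\rho+2\bar\eta Ps$ for all $s\le t$. The outcomes so far are $O(F)$, and Lemma 5 applies to every gambler with
$$R=3\max\{\rho,\ \min(3\theta^\dagger,2\bar\eta Pt)\}.$$
If $R=3\rho$, then $\eta^i_t\le1+O(\rho F)=O(\ell^3)$. Otherwise,
$$\eta_t^i\le C\min(\theta^\dagger,\bar\eta Pt)\sqrt{\frac{\log(18t\theta^\dagger)}t}\le C\ell\sqrt{\theta^\dagger\bar\eta P}\le C\ell\,\varepsilon^{-7/24}.$$
Here we used that the middle expression is largest at $t=\theta^\dagger/(\bar\eta P)$. In both cases, $\eta^i_t\le\bar\eta$. Lemma 6, (13) and convexity complete the induction. In particular, all outcomes lie in $[-\frac12,\frac12]$.

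Now apply Lemma 5 with $R$ equal to the diameter of $\mathcal C$. It gives $\eta^i_t\to0$ and $S^i_t=o(t)$ as $t\to\infty$.

**Convergence.** Fix $s\in(0,1]$, and take $\nu$ and $Z_+$ from Lemma 4. Let $\bar a=(P-2s)/\lambda$, $\sigma=\nu/6$ and $a_t=\min_i(X^i_t-Z_+^i)$. Consider a window $T\le t\le T':=\lfloor(1+\sigma/(4R))T\rfloor$, with $T$ large. By (13),
$$X^i_{t+1}-X^i_t=\frac t{t+1}\eta^i_tb^i(X_t)+\frac{X^i_0-X^i_t}{t+1}.$$
Each increment has size at most $\sigma/4$. The absolute values of the last terms sum to at most $\sigma/4$ over the window.

Put $a=\min(a_T,\bar a)-\sigma$, and define the heights $\zeta^i_t=X^i_t-Z^i_+-a$. Initially, $\zeta^i_T\ge\sigma$. While all heights are nonnegative, (11) and (12) show that $b^i(X_t)\ge\nu/2$ whenever $\zeta^i_t\le3\sigma$. A height at most $3\sigma$ can therefore fall only through the last term above. By induction,
$$\zeta^i_t\ge\min(\zeta^i_{t'},3\sigma)-\sigma/2\qquad(T\le t'\le t\le T'),$$
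and all heights stay positive.

Each height must exceed $3\sigma$ at some time in the window. Otherwise $S^i_{T'}-S^i_T\ge(T'-T)\nu/2$, which contradicts $S^i_t=o(t)$. Hence all heights are at least $5\sigma/2$ at time $T'$. We have shown that
$$a_{T'}\ge\min(a_T,\bar a)+\sigma,\qquad a_t\ge\min(a_T,\bar a)-\sigma\quad(T\le t\le T').$$
Chaining consecutive windows gives $\liminf_t\theta_t\ge\bar a-\sigma$. Letting $s\to0$ gives $\liminf_t\theta_t\ge\theta^\dagger$. The symmetric argument with $Z_-$ gives $\limsup_t\theta_t\le\theta^\dagger$. Finally, $\Gamma(\theta^\dagger)=P\theta^\dagger/2$, and Lemma 1 gives the stated asymptotics. ∎

### A.5 Proof of Theorem 3

We confine the particles to a box, whose corners hold them in place against their mutual repulsion. Many narrow coordinates make each kernel weight of order $1/N$. A few wide coordinates split the particles into two unequal groups, which produces the force.

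In this proof, constants in $O(\cdot)$ depend only on $p$. We choose $\varepsilon>0$ small in terms of $p$ and $\delta$, and then take $N$ and $R$ large in terms of $p$ and $\varepsilon$. In particular, $1/N\le\varepsilon$ and $1/R\le\varepsilon$.

**The model.** Put
$$n=p+1,\qquad d=\lceil\varepsilon^{-2}\log^3N\rceil,\qquad d_z=n+d,\qquad\Lambda=\varepsilon^{-1}\log N.$$
The first $n$ coordinates are *wide*, with scale $\omega_l=n^{-1/2}$. The other $d$ are *narrow*, with scale $\omega_l=\sqrt{2\log N/d}$. Let $o\in\mathbb R^{d_z}$ be the unit vector with entries $n^{-1/2}$ on the wide coordinates. Let $B\in\mathbb R^{d_z\times p}$ have orthonormal columns that are supported on the wide coordinates and orthogonal to $o$.

With $\beta=1/(4\sqrt n)$, define
$$L^\parallel(\theta)=\beta BG(\theta/R),\qquad L^\perp(\theta)=\sqrt{\log2-|L^\parallel(\theta)|^2}\;o.$$
The side lengths of the box are $L_l=L^\parallel_l+L^\perp_l$ on wide coordinates and $L_l=\omega_l$ on narrow ones. On wide coordinates, $|L^\parallel_l|\le\omega_l/4$ and $0.81\,\omega_l\le L^\perp_l\le0.84\,\omega_l$. The squared wide lengths sum to $\log2$.

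Fix a smooth convex $H$ with bounded second derivative, such that $H=0$ on $(-\infty,0]$, $H'(u)=u$ on $[\frac1{20},3]$, and $H'\le4$. Set
$$\Phi(\theta,y)=\frac\varepsilon2|y|^2+\sum_l\frac{\omega_l^2}\Lambda\Big[H\Big(\frac{-\Lambda y_l}{\omega_l}\Big)+H\Big(\frac{\Lambda(y_l-L_l(\theta))}{\omega_l}\Big)\Big],$$
$$V(\theta,z)=\Phi(\theta,z-B\theta)+\log\int e^{-\Phi(\theta,y)}\,\mathrm dy+\frac\lambda2|\theta|^2.$$
Then $\Gamma(\theta)=\frac\lambda2|\theta|^2$ by construction.

**Proof of (i).** The integral factorizes, and only the wide factors depend on $\theta$. Each has the form $I(L)=\int e^{-F_1(y)-F_2(y-L)}\,\mathrm dy$, where $F_2$ is the upper wall and $|F_2'|\le4$. Let $\mathbb E$ denote expectation under the normalized integrand. The derivatives of both walls have the sign of $y$ wherever they are nonzero. Integration by parts therefore gives $\varepsilon\,\mathbb Ey^2\le1$, and so $\mathbb E|F_1'|\le5$.

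Differentiating, with a shift of $y$ before the second derivative, gives $I'/I=\mathbb EF_2'$ and $I''/I=-\mathbb E[F_1'F_2']$. Hence the logarithm of the integral has gradient $O(R^{-1})$ and Hessian $O(R^{-2})$ in $\theta$.

The Hessian of $\Phi$ is the sum of $\varepsilon I$ in the $y$ block, a positive semidefinite matrix of norm $O(\Lambda)$, and a term $-\sum_l\omega_lH'\nabla^2L_l=O(R^{-2})$ in the $\theta$ block. Take $\lambda=C_pR^{-2}$, with $C_p$ large. In the variables $(\theta,y)$, the Hessian of $V$ then has eigenvalues between $R^{-2}$ and $O(\Lambda)$. The substitution $y=z-B\theta$ changes these bounds by a factor of at most $3$. This proves (i).

**Initialization.** Give each particle, independently, a corner $\xi\in\{0,1\}^{d_z}$. Its wide bits all equal a label $\chi\sim\mathrm{Bernoulli}(1/4)$, and its narrow bits are independent and fair. Define the particle's *tension* by
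$$q_l=\Lambda\big(z-B\theta\big)_l-\Lambda L_l(\theta)\xi_l.$$
Define its *ideal tension* $q^*(\theta)$ by the following table.

| Label | Wide coordinates | Narrow coordinate $l$ |
|---|---|---|
| $\chi=0$ | $-\frac4{19}L^\parallel-\frac{26}{137}L^\perp$ | $\frac78\,\omega_l(2\xi_l-1)$ |
| $\chi=1$ | $\frac{12}{19}L^\parallel+\frac{90}{137}L^\perp$ | $\frac58\,\omega_l(2\xi_l-1)$ |

In every case, $(2\xi_l-1)q^*_l/\omega_l\in[\frac1{10},1]$. Let $e=q-q^*$. We define $\mu_0$ by drawing $\xi$ and then drawing $e$ uniformly from $\prod_l[-\varepsilon\omega_l,\varepsilon\omega_l]$, at $\theta=0$.

By Hoeffding's inequality, the following hold together with probability at least $1-1/N$:

- The proportion of particles with label $1$ is within $\varepsilon$ of $1/4$.
- In each label class, each narrow bit has average within $\varepsilon$ of $1/2$.
- Any two particles differ in a number of narrow bits within $\sqrt{2d\log N}$ of $d/2$.

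We work on this event. Arrays indexed by particles and coordinates are measured in the norm $\|e\|=\max_{i,l}|e^i_l|/\omega_l$. A bar denotes the average over particles, and $\mathbf 1\otimes v$ is the array whose rows all equal $v$.

**The field near the corners.** Call a state *pinned* if $\|e\|\le\frac1{20}$. In a pinned state, each coordinate of each particle lies in the quadratic part of one wall, so $f=q+O(\varepsilon)$. Also,
$$z_l^i-z_l^j=L_l(\xi^i_l-\xi^j_l)+O(\omega_l/\Lambda),\qquad\sum_l\omega_l^2/\Lambda=O(\varepsilon).$$
Therefore, for $i\ne j$,
$$|z^i-z^j|^2=\log N+1_{\{\chi^i\ne\chi^j\}}\log2+O(\varepsilon).$$
A proportion $\frac58+O(\varepsilon)$ of the pairs share a label. So both bandwidth rules give $h=1+O(\varepsilon/\log N)$.

Let $Q_{ij}=1$ if $\chi^i=\chi^j$, and $Q_{ij}=\frac12$ otherwise. Put $K_\circ=I+Q/N$. For $i\ne j$ we have $K_{ij}=(1+O(\varepsilon))Q_{ij}/N$, so $K-K_\circ$ has absolute row sums $O(\varepsilon)$.

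On a narrow coordinate, the balance of the bits gives $r=q^*+O(\varepsilon)$ and $K_\circ q^*=q^*+O(\varepsilon)$. On the wide coordinates, up to $O(\varepsilon)$, the vector $r^i$ equals $-\frac14L$ for label $0$ and $\frac34L$ for label $1$. On arrays that are constant in each class, $K_\circ$ acts up to $O(\varepsilon)$ as the matrix
$$A=\begin{pmatrix}7/4&1/8\\3/8&5/4\end{pmatrix}.$$
Direct calculation gives
$$A\begin{pmatrix}-26/137\\90/137\end{pmatrix}=\begin{pmatrix}-1/4\\3/4\end{pmatrix},\qquad A\begin{pmatrix}-4/19\\12/19\end{pmatrix}=\begin{pmatrix}-1/4\\3/4\end{pmatrix}-\frac3{76}\begin{pmatrix}1\\1\end{pmatrix}.$$
Consequently, at every pinned state,
$$N(b^1,\dots,b^N)=\frac3{76}\,\mathbf 1\otimes L^\parallel-K_\circ e+O(\varepsilon).\tag{14}$$

Since $\frac34\cdot\frac4{19}=\frac14\cdot\frac{12}{19}$, we have $B^\top\bar q^*=O(\varepsilon)$. Hence, at pinned states with $|\theta|\le2\varepsilon R^2$,
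$$b^0=B^\top\bar q+O(\varepsilon)=B^\top\bar e+O(\varepsilon).\tag{15}$$
Finally, at pinned states, $\nabla^2_\theta V=(\Lambda+\varepsilon)I+O(\Lambda/R)$ has eigenvalues in $[\Lambda/2,2\Lambda]$.

**The state stays pinned.** Let $\gamma\Lambda\le\frac12$, and put $\tau=\gamma\Lambda/N$ and $b^0_t=b^0(X_t)$. We show by induction that, as long as the earlier parameters satisfy $|\theta_u|\le\varepsilon R^2$,
$$|b^0_t|=O\big(\varepsilon(1-\gamma\Lambda/2)^t+1/N\big),\qquad\|e_t\|=O(\varepsilon)\le\tfrac1{40}.\tag{16}$$
Both bounds hold at $t=0$, by the choice of $\mu_0$ and (15). In the inductive step, we use the second bound only through $\|e\|\le\frac1{40}$, so its implied constant does not grow.

The parameter step changes $e_t$ to
$$\tilde e_t=e_t-\gamma\Lambda\,\mathbf 1\otimes Bb^0_t+O(\gamma\Lambda|b^0_t|/R).\tag{17}$$
This is a change of size $O(\varepsilon)$. By (14), the particle step changes $e$ by a further $O(\tau)$. So all states along both steps are pinned.

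By the bounds on $\nabla_\theta^2V$, the parameter step multiplies $|b^0|$ by at most $1-\gamma\Lambda/2$. The particle step moves the wide coordinates by $O(\gamma/N)$, and $b^0$ does not depend on the narrow ones. It therefore changes $b^0$ by $O(\tau)$. The resulting recursion $|b^0_{t+1}|\le(1-\gamma\Lambda/2)|b^0_t|+O(\tau)$ gives the first bound in (16).

For the second bound, let $\Pi e=e-\mathbf 1\otimes BB^\top\bar e$. This is an orthogonal projection, and it annihilates $\mathbf 1\otimes L^\parallel$. By (15) and the first bound, $e_t-\Pi e_t=O(\varepsilon)$, and likewise at time $t+1$. Combining (14) and (17) gives
$$\Pi e_{t+1}=(I-\tau\Pi K_\circ\Pi)\,\Pi e_t+O\big(\varepsilon\tau+\varepsilon\gamma\Lambda(1-\gamma\Lambda/2)^t\big).\tag{18}$$

We claim that $(I-\tau\Pi K_\circ\Pi)^k\Pi$ has operator norm $O((1-\tau)^k)$ in $\|\cdot\|$. Split an array into its class means and a remainder. On the remainder, both $K_\circ$ and $\Pi$ act as the identity. On the class means, the operator acts separately on each narrow coordinate and on the block of wide coordinates. Since $I\preceq K_\circ\preceq2I$, it contracts the range of $\Pi$ in each block by $1-\tau$ in the root-mean-square norm. On class means, this norm is equivalent to the maximum norm with constants depending only on $p$, because both classes contain at least $N/5$ particles. This proves the claim.

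Summing (18) now gives $\|\Pi e_{t+1}\|=O(\varepsilon)$, and hence $\|e_{t+1}\|=O(\varepsilon)$. For small $\varepsilon$, this closes the induction.

**Proof of (ii).** Choose a particle $i$ with label $0$. Its wide bits vanish, so $B^\top z^i_t=\theta_t+O(1/\Lambda)$. By (14) and (16),
$$B^\top(z^i_{t+1}-z^i_t)=\frac\gamma N\Big(\frac{3\beta}{76}G(\theta_t/R)+O(\varepsilon)\Big).$$
Here we replaced $\theta_{t+1}$ by $\theta_t$, at a cost of $O(\varepsilon)$ inside the bracket. Summing over time gives (5) with $a=3\beta/76$, once $\varepsilon$ is small in terms of $p$ and $\delta$. ∎

### A.6 Proof of Corollary 1

Apply Theorem 3 with $p=1$ and $\delta=\frac14$. Choose $R$ so that $\kappa=C^2R^2\log N$. If $c$ is small, then $N\ge C$ and $R\ge12C$. Take
$$G(\vartheta)=\tanh(\vartheta_1-\vartheta),\qquad\vartheta_1=R/(2C).$$

While (5) applies, each step has size at most $1$. On any stretch of times with $\theta_u\le R(\vartheta_1-1)$, we have $G\ge\frac34$, and (5) gives
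$$\theta_t-\theta_s\ge\frac{a\gamma}{2N}(t-s)-\frac14.$$
So $\theta_t\ge-\frac14$ until it crosses $R(\vartheta_1-1)$. It crosses this level in finite time, and never afterwards falls more than $2$ below it. By the symmetric argument, it never exceeds $R(\vartheta_1+1)+2\le R^2/C$. Thus (5) applies at all times.

It follows that $\liminf_t\theta_t\ge R^2/(4C)$. Since $\lambda\ge R^{-2}$,
$$\liminf_{t\to\infty}\Gamma(\theta_t)\ge\frac{R^2}{32C^2}=\frac{\kappa}{32C^4\log N}.\qquad∎$$
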